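# The Remaining Budget as a Memory: Tight Bounds for Algorithm Unrolling with Correlated Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-assisted algorithm unrolling (LAAU) solves online optimization with budget constraints by predicting a Lagrangian multiplier from the current context, the time and the remaining budget. The contexts may be arbitrarily correlated, yet the model never sees past contexts. We determine how much this costs against the optimal online policy. The remaining budget can store the entire history, and the Lipschitz constant $\Gamma$ of the model fixes how long it takes to read the history back. For every non-degenerate smooth, strongly convex allocation problem with box constraints and finitely many contexts, the worst-case gap per step over long episodes is $\Theta(1/\ln\Gamma)$. The upper bound holds for all episode lengths. For weighted fairness without box constraints, the gap has order $\ln\ln\Gamma/\ln\Gamma$, and we find its exact leading constant. We also show that competing with the best model of a fixed Lipschitz constant can require exponentially many training episodes.

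## 1 Introduction

Many resource managers serve a stream of requests from a fixed inventory, as when a server is divided among jobs or spectrum among users. In online optimization with budget constraints (OOBC), an agent observes a context $c_t$ at each of $N$ steps, makes a decision, and must never exceed its $M$ budgets. When contexts are correlated, the best decision depends on what the past says about future demand.

Yang and Ren (2023) proposed LAAU for this problem. A machine learning (ML) model outputs a Lagrangian multiplier, or *price*. An optimization layer turns the price into a decision, and a third layer updates the budget. They allow a general joint distribution of contexts and bound the cost of a trained model against the best model in its class. After their Definition 1, they state without proof that this benchmark is close to the best online policy when the class is rich enough.

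For Markov contexts, dynamic programming supports that statement. In general there is an obstacle: the only variable passed from one step to the next is the remaining budget. Two histories that leave the same budget receive the same price for the same request, however different their forecasts are. On the other hand, the model influences the budget, so it can leave messages for itself by slightly changing its consumption. We therefore ask: *how close can such a model come to the optimal online policy?*

**Contribution.** We answer in terms of the Lipschitz constant $\Gamma$ of the model in its budget input, a quantity that also drives the generalization analysis of LAAU. With $A$ possible contexts, we show that in the worst case the budget acts as a memory with a read-out delay of about
$$\frac{N\ln A}{M\ln\Gamma}$$
steps. A $\Gamma$-Lipschitz model can imitate any plan that acts on the history with a slightly longer delay. Conversely, some functions of the history cannot be acted on with a slightly shorter one.

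From these two facts we obtain the rate $\Theta(1/\ln\Gamma)$ for box-constrained problems (Theorem 5.1), an exponential lower bound on the training set (Corollary 5.2), and an asymptotically exact formula for weighted fairness (Theorem 6.1). The lower bounds hold for models of any size and architecture.

## 2 Related Works

**Online allocation with correlated contexts.** Akan and Ata (2009) characterize optimal history-dependent bid prices as martingales. Jiang (2023) gives constant-factor approximations for Markovian arrivals. For general correlations and sparse packing problems, Cetin, Chen and Goldberg (2025) come within $\varepsilon N$ of the optimal online policy by querying a simulator conditioned on the full history. In these works the policy has access to the history or to a Markov state that summarizes it. We use the same benchmark as the last of them, with the restricted inputs of LAAU. To our knowledge, no bound on the resulting gap was known.

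**Memory in a continuous state.** Hiding information in the low-order digits of a control is a classical idea in decentralized control (Bismut 1973; Sandell and Athans 1974), where the decoder is unrestricted. Cantor-set codes are used in analog computation (Siegelmann and Sontag 1995), and external memory for reactive policies is studied by Peshkin, Meuleau and Kaelbling (1999). Eberhard, Muehlebach and Vernade (2025) study Lipschitz read-outs of a fixed linear memory. Zhou (2026) uses the growth of perturbations to bound the capacity of a Lipschitz recurrence. Applied directly to LAAU, digit hiding requires $\Gamma=e^{\Omega(N)}$. Our code reaches any fixed accuracy with $\Gamma$ independent of $N$, and we prove a matching converse.

**Borrowed tools.** Our converse adapts the proof of the leftover hash lemma (Impagliazzo, Levin and Luby 1989) and the use of extractors against bounded memory (Nisan and Zuckerman 1996). Splitting time into residue classes to handle delay is an idea of Weinberger and Ordentlich (2002). We also use the extension formula of McShane (1934).

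## 3 Problem Formulation

The contexts $(c_1,\dots,c_N)$ follow an arbitrary distribution $\mathcal P$ on $\mathbb C^N$, where $\mathbb C$ is a set of $A\ge2$ vectors. The budget is a fixed vector $B=N\rho\in\mathbb R^M_{>0}$. We identify a decision with its consumption $x_t\in\mathbb X\subseteq\mathbb R^M_{\ge0}$. For a general consumption function, $l(x,c)$ should be read as the least cost of a decision consuming $x$.

An online policy $\pi$ chooses $x_t$ as a function of $c_{1:t}$, subject to $\sum_t x_t\le B$. Its cost is $L(\pi)=\sum_t l(x_t,c_t)$, and $L^*=\min_\pi\mathrm E[L(\pi)]$. Vector inequalities are coordinatewise, $\|\cdot\|$ is the maximum norm, and $\nabla$ is the gradient in $x$.

A *price model* $f$ defines the LAAU policy $h_f$ by $b_1=B$ and
$$\lambda_t=f(b_t,c_t,t)\in\mathbb R^M_{\ge0},\qquad x_t=\arg\min_{x\in\mathbb X,\ x\le b_t}\ l(x,c_t)+\lambda_t^\top x,\qquad b_{t+1}=b_t-x_t. \tag{1}$$
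As in LAAU, $\lambda_N$ is replaced by $0$. The cost is $+\infty$ if the layer becomes infeasible. Let $\mathbb F_\Gamma$ be the set of all price models that are $\Gamma$-Lipschitz in $b$ for each $(c,t)$.

**Definition 1.** The *memory gap* is
$$G_N(\Gamma)=\sup_{\mathcal P}\ \frac1N\Big(\inf_{f\in\mathbb F_\Gamma}\mathrm E[L(h_f)]-L^*\Big).$$

The model may depend on $\mathcal P$, so no amount of training removes this gap. We consider two families of problems.

- **Regular problems.** Here $\mathbb X=[\underline x,\bar x]^M$ with $0\le\underline x<\rho_m<\bar x$. Each $l(\cdot,c)$ is twice continuously differentiable, strongly convex, and non-increasing in every coordinate.
- **Weighted fairness.** Here $\mathbb X=\mathbb R^M_{\ge0}$, $\rho=\mathbf 1$, $\mathbb C\subset(0,\infty)$, and $l(x,c)=-\frac cM\sum_m\ln x_m$.

The experiments of Yang and Ren use the cost $-c\ln x$ on $[1,40]$. For a fixed budget and finitely many positive weights, that problem is regular.

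Implicit constants depend on the problem and on auxiliary parameters that we declare fixed. They never depend on $N$, $\Gamma$, $f$ or $\mathcal P$.

## 4 The Budget as a Memory

### 4.1 Imitating Delayed Plans

**Definition 2.** A *plan with delay $D\ge1$* consists of tables $\sigma_t:\mathbb C\to\mathbb X$, where $\sigma_t$ is determined by $c_{1:t-D}$ and is constant for $t\le D$. The plan decides $\sigma_t(c_t)$ at step $t$, and it must respect the budget on every sequence in $\mathbb C^N$.

Plans with delay 1 are just online policies. We call $R\ge2$ a *scale* of a box $[\underline x,\bar x]^M\subseteq\mathbb X$ if $\underline x+1/R\le\rho_m\le\bar x\le R$ for all $m$, and each $\nabla l(\cdot,c)$ is bounded by $R$ and $R$-Lipschitz on the box.

**Proposition 4.1 (Imitation).** *In either family, take a plan with delay $D$ whose values lie in a box of scale $R$, and an integer $q\ge3R^2$. There is a model $f\in\mathbb F_\Gamma$ with*
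$$\Gamma=16RA^2\,q^{2MA}\,A^{N/(MD)}$$
*whose cost exceeds that of the plan by at most $4MR^4N/q$ on every context sequence. The model can be a ReLU network that ignores $t$.*

We round the tables to a grid of width $\delta=R/q$. The digits of the budget below $\delta$ then hold a code $\chi$, in which a queue of the next $D$ rounded tables $\tilde\sigma_t,\dots,\tilde\sigma_{t+D-1}$ alternates with pieces of the history.

> **Algorithm 1: One Step of the Budget-Coded Model**
> 1. Read the code $\chi$ from $b_t$ and receive $c_t$.
> 2. Form $\chi'$ by appending $c_t$ to the history, removing $\tilde\sigma_t$ from the front of the queue, and adding $\tilde\sigma_{t+D}$ at the back.
> 3. Output $\lambda_t=-\nabla l(x,c_t)$, where $x=\tilde\sigma_t(c_t)+\delta(\chi-\chi')$.

The new table may depend on the whole history. It is written in digits of very small place value, so computing it requires little sensitivity. It then moves past a $1/D$ fraction of the history digits at each step.

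### 4.2 The Delay Is Necessary

**Proposition 4.2 (Slow Read-Out).** *Fix a problem in either family, numbers $\alpha,\varepsilon\in(0,1)$, and a distribution $p$ on a finite set $\Omega$. Let $\Gamma$ be sufficiently large, let $N\ge\ln^2\Gamma$, and put*
$$n=\lfloor\alpha N\rfloor,\qquad k=\lceil4\log_2N\rceil,\qquad D=\Big\lfloor(1-\varepsilon)\frac{n\ln A}{M\ln\Gamma}\Big\rfloor .$$
*There is a function $F:\mathbb C^n\times\mathbb C^k\to\Omega$ with the following properties.*

*(i) For every $K\in\mathbb C^n$ and $\omega\in\Omega$, a uniform $S\in\mathbb C^k$ satisfies $|\Pr(F(K,S)=\omega)-p(\omega)|\le1/N$.*

*(ii) Suppose that under $\mathcal P$ the first $n$ contexts form a uniform **key** $K$. Suppose that a fixed later block of $k$ contexts forms a uniform **seed** $S$, independent of all earlier contexts. Suppose that the next $D$ contexts, the **window**, are deterministic and end before step $N$. Let $\xi=F(K,S)$, and let $U$ be any function of the contexts before the seed with at most two values.*

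*Then for every $f\in\mathbb F_\Gamma$ with finite expected cost there are random vectors $\hat b=(\hat b_t)$, indexed by the window and the step after it, such that:*

- *$\hat b$ is the budget path of $h_f$ on some history of positive probability, and $\|\hat b_t-b_t\|\le1/(\Gamma N^2)$;*
- *the law of $(U,\hat b,\xi)$ is within $|\Omega|/\sqrt N$ of $\mathrm{Law}(U,\hat b)\otimes p$ in total variation.*

An online policy knows $\xi$ as soon as the seed ends, whereas the model acts for $D$ more steps as if $\xi$ had not been drawn. Both propositions are proved in Appendix A.

## 5 Performance Analysis

We now bound the memory gap of regular problems. The proofs are in Appendix B.

**Theorem 5.1.** *Consider a regular problem. If $\nabla l(\rho,c)$ is the same for all $c$, then $G_N(\Gamma)=0$ for all $N$ and $\Gamma$. Otherwise there are constants $C_1,C_2>0$ such that, for all sufficiently large $\Gamma$,*
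$$G_N(\Gamma)\le\frac{C_2}{\ln\Gamma}\quad\text{for all }N,\qquad\qquad G_N(\Gamma)\ge\frac{C_1}{\ln\Gamma}\quad\text{for all }N\ge\ln^2\Gamma .$$

**Corollary 5.2.** *In the second case of Theorem 5.1, there are constants $\Gamma_0,\alpha,\varepsilon_0>0$ with the following property for all large $N$. Let a learner map at most $\frac12A^{\lfloor\alpha N\rfloor}$ independent episodes to an online policy. For some $\mathcal P$, its expected cost is at least $\inf_{f\in\mathbb F_{\Gamma_0}}\mathrm E[L(h_f)]+\varepsilon_0N$.*

**Remark 1.** For regular problems, Theorem 5.1 confirms the statement of Yang and Ren, uniformly in $N$ and $\mathcal P$. It also shows that a uniform gap of $\varepsilon$ per step takes $\Gamma=e^{\Theta(1/\varepsilon)}$. Their generalization bound has constants exponential in $N$, and by Corollary 5.2 no analysis based only on $\Gamma$ can avoid this.

The lower bound needs some restriction on $N$. If $N\le M\ln\Gamma/(2\ln A)$, Proposition 4.1 with $D=1$ gives $G_N(\Gamma)=O(\Gamma^{-1/(4MA)})$.

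**Remark 2.** Adding a few hidden units does not change the rate. Suppose the model carries $r$ extra recurrent coordinates in $[0,1]$, and both their update and the price are $\Gamma$-Lipschitz in the joint state. The proof of Proposition 4.2 applies to that state, with $M+r$ in place of $M$ in the definition of $D$. Our lower bounds on the gap then shrink only by the factor $M/(M+r)$.

## 6 Exact Results for Weighted Fairness

Without box constraints, the optimal price can move by a constant factor each time the remaining horizon halves. This produces an extra logarithm. Let $\underline c$ and $\bar c$ be the smallest and largest weights, and put
$$\gamma=\left(\frac{\sqrt{\bar c}-\sqrt{\underline c}}{\sqrt{\bar c}+\sqrt{\underline c}}\right)^2 .$$

**Theorem 6.1.** *For weighted fairness, as $\Gamma\to\infty$ and uniformly over $N\ge\ln^2\Gamma$,*
$$G_N(\Gamma)=(1+o(1))\ \frac{\bar c\,\gamma\ln A}{M}\cdot\frac{\ln\ln\Gamma}{\ln\Gamma}.$$

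**Remark 3.** The proof is in Appendix C. For the upper bound, we give a plan with delay $D$ and excess cost at most $(1+o(1))\bar c\gamma D\ln(N/D)$. For the lower bound, demand switches between $\underline c$ and $\bar c$ on a logarithmic time scale, and each switch is announced through a fresh seed. The constants match because Propositions 4.1 and 4.2 agree on the delay to first order.

## 7 Conclusion

We determined the worst-case gap between the LAAU architecture and the optimal online policy under arbitrary correlations. The remaining budget can replace a memory of past contexts, but the gap closes only logarithmically in the Lipschitz constant. Our upper bounds concern expressiveness. They assume finitely many contexts and a fixed initial budget, and they use exact arithmetic and networks of exponential size. The lower bounds hold even when all of these resources are granted.

# Appendix

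## A Proofs of Results in Section 4

### A.1 Proof of Proposition 4.1

**Rounding.** Let $\delta=R/q$ and $\eta=3R\delta\le1$. Replace each coordinate $\sigma$ of each table entry by $\sigma'=\underline x+(1-\eta)(\sigma-\underline x)$, and then by the multiple $\tilde\sigma$ of $\delta$ in $[\sigma'+\delta,\sigma'+2\delta)$. Since $\eta(\bar x-\underline x)\ge\eta(\rho_m-\underline x)\ge3\delta$,
$$\tilde\sigma_t(c)\in[\underline x+\delta,\bar x-\delta]^M,\qquad \sum_t\tilde\sigma_t(c_t)\le B-\delta N\mathbf 1. \tag{2}$$
There are at most $q^{MA}$ possible rounded tables. For $t>N$, put $\tilde\sigma_t=\tilde\sigma_1$.

**The code.** Let $s=\lceil N/(MD)\rceil$, $\beta_1=2q^{MA}$ and $\beta_2=2A^{s+1}$. Number the rounded tables by integers in $[0,\beta_1/2)$, and the words of length at most $s$ by integers in $[0,\beta_2/2)$. Define place values by $v_0=1$, $v_{2j-1}=v_{2j-2}/\beta_1$ and $v_{2j}=v_{2j-1}/\beta_2$.

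Cut a history $h=c_{1:t-1}$ into $MD$ consecutive words, filling each to length $s$ before starting the next. Later words may be empty. For $j\le D$ and $m\le M$, define two digits:

- $a_{2j-1,m}$ is the number of the table $\tilde\sigma_{t+j-1}$, which $h$ determines because the delay is $D$;
- $a_{2j,m}$ is the number of the $((j-1)M+m)$-th word.

Put $\chi_m(h)=\sum_{i=1}^{2D}a_{i,m}v_i$. Since $a_{i,m}v_i\le(v_{i-1}-v_i)/2$, the digits after position $i$ contribute less than $v_i/2$. Thus $\chi(h)\in[0,\frac12)^M$. If the digits of $h\ne h'$ first differ, in some coordinate, at position $i$, then
$$v_i/2\le\|\chi(h)-\chi(h')\|\le v_{i-1}/2. \tag{3}$$

**The trajectory.** Define
$$b(h)=B-\sum_{\tau<t}\tilde\sigma_\tau(c_\tau)+\delta\big(\chi(h)-\chi(\emptyset)\big).$$
For $h$ of length less than $N$, define
$$x(h,c)=b(h)-b(hc)=\tilde\sigma_t(c)+\delta\big(\chi(h)-\chi(hc)\big),\qquad\lambda(h,c)=-\nabla l(x(h,c),c).$$
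By (2), $x(h,c)$ lies in the box and $b(hc)\ge0$. Hence $\lambda(h,c)\in[0,R]^M$. At budget $b(h)$ and price $\lambda(h,c)$, the point $x(h,c)$ is feasible and stationary for the strictly convex problem in (1), so the layer returns it.

Also $\|x(h,c)-\sigma_t(c)\|\le\eta R+3\delta\le4R^2\delta$. The extra cost per step is therefore at most $MR\cdot4R^2\delta=4MR^4/q$. Replacing $\lambda_N$ by $0$ can only lower the cost.

**Lipschitz continuity.** Let $h\ne h'$ have lengths less than $N$, not necessarily equal, and let their digits first differ at position $i$. The vector $(b(h)-b(h'))/\delta$ differs from $\chi(h)-\chi(h')\in(-\frac12,\frac12)^M$ by an integer vector. So (3) gives
$$\|b(h)-b(h')\|\ge\delta v_i/2 .$$
If $i=1$, the prices differ by at most $R\le2q\beta_1\|b(h)-b(h')\|$.

Now let $i\ge2$, so the current tables agree. Appending $c$ moves each table forward by one slot. For every $r$, the first $r$ words of $hc$ are determined by $c$ and the first $r$ words of $h$. There are two cases.

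- If $i=2j$, the digits of $hc$ and $h'c$ agree through position $i-2$, and $v_{i-2}=\beta_1\beta_2v_i$.
- If $i=2j-1$, they agree through position $i-3$, and $v_{i-3}=\beta_1^2\beta_2v_i$.

In both cases, (3) gives $\|x(h,c)-x(h',c)\|\le\delta\beta_1^2\beta_2v_i$. Thus, for every $i$,
$$\|\lambda(h,c)-\lambda(h',c)\|\le2R\beta_1^2\beta_2\,\|b(h)-b(h')\|\le\Gamma\,\|b(h)-b(h')\|. \tag{4}$$

Finally, put $\Gamma'=R/\min_{c\ne c'}\|c-c'\|$ and
$$f_m(b,c)=\min_{h,c'}\ \big\{\lambda_m(h,c')+\Gamma\|b-b(h)\|+\Gamma'\|c-c'\|\big\}.$$
This function is non-negative and $\Gamma$-Lipschitz in $b$. By (4), $f(b(h),c)=\lambda(h,c)$. Since $b(\emptyset)=B$, the policy $h_f$ follows the trajectory above. The function is built from affine maps by finitely many sums, maxima and minima, so it is a ReLU network. ∎

### A.2 Proof of Proposition 4.2

**Choice of $F$.** Draw the values of $F$ independently from $p$. Let $e_\omega(K,S)=\mathbf 1\{F(K,S)=\omega\}-p(\omega)$. We require, for all $\omega$ and all $K\ne K'$,
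$$|\mathrm E_S\,e_\omega(K,S)|\le1/N,\qquad|\mathrm E_S\,e_\omega(K,S)e_\omega(K',S)|\le1/N. \tag{5}$$
Each expression averages $A^k\ge N^4$ independent centered variables in $[-1,1]$. By Hoeffding's inequality, each requirement fails with probability at most $2e^{-N^2/2}$. There are at most $2|\Omega|A^{2N}$ requirements, so some $F$ satisfies all of them. This proves (i).

**Growth of perturbations.** Take two positive-probability histories that end just before the seed. Continue both with the same seed and window. The continued histories have positive probability, so the model has finite cost on both. We claim that during these $k+D$ steps, the distance between their budgets grows by a factor of at most $\Gamma^{(1+\varepsilon)(k+D)}$.

For a regular problem, the layer's output is the fixed point of
$$x\mapsto\Pi_{[\underline x\mathbf 1,\ \min(b,\bar x\mathbf 1)]}\big(x-\eta_0(\nabla l(x,c)+\lambda)\big),$$
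where $\Pi$ is coordinatewise clipping. For a small constant $\eta_0$, this map is a Euclidean contraction on $\mathbb X$ and is Lipschitz in $(\lambda,b)$. Its fixed point is therefore $O(1)$-Lipschitz in $(\lambda,b)$. One step multiplies the distance by at most $O(\Gamma)\le\Gamma^{1+\varepsilon}$.

For weighted fairness, finite cost forces $x_{t,m}<b_{t,m}$ for $t<N$, so $x_{t,m}=c_t/(M\lambda_{t,m})$. Hence
$$|x_{t,m}-x'_{t,m}|=Mx_{t,m}x'_{t,m}|\lambda_{t,m}-\lambda'_{t,m}|/c_t .$$
Step $t$ multiplies the distance by at most $(1+M\Gamma/\underline c)(1+\|x_t\|)(1+\|x'_t\|)$. Both $\sum_t\|x_t\|$ and $\sum_t\|x'_t\|$ are at most $MN$. By the AM–GM inequality, the product of these factors is at most
$$\big[(1+M\Gamma/\underline c)(1+MN/D)^2\big]^{k+D}.$$
Since $N/D=O(\ln\Gamma)$, the claim follows.

**Quantization.** Partition the budgets between $0$ and $B$ into cubes of side $N^{-2}\Gamma^{-1-(1+\varepsilon)(k+D)}$. Let $Y$ consist of $U$ and the cube containing the budget at the start of the seed. The number $Q$ of possible values of $Y$ satisfies
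$$\ln Q\le(1-\varepsilon^2)\,n\ln A+O(\ln N\ln\Gamma).$$
Since $\ln\Gamma\le\sqrt N$, we have $Q\le A^n/N$ for large $\Gamma$.

For each value of $Y$ that occurs, choose one positive-probability history with that value. Let $\hat b$ be the budget path of this representative, continued with the actual seed and window. By the claim, $\|\hat b_t-b_t\|\le1/(\Gamma N^2)$. Moreover, $(U,\hat b)$ is a function of $(Y,S)$.

**Near-independence.** Let $P_{K,y}\le A^{-n}$ be the joint probability of key $K$ and $Y=y$, and let $P_y=\sum_KP_{K,y}$. By (5),
$$\mathrm E_S\Big(\sum_KP_{K,y}\,e_\omega(K,S)\Big)^2\le A^{-n}P_y+P_y^2/N .$$
The seed is independent of $(K,Y)$. By Cauchy–Schwarz, the total variation distance between $\mathrm{Law}(Y,S,\xi)$ and $\mathrm{Law}(Y,S)\otimes p$ is
$$\frac12\sum_{\omega,y}\mathrm E_S\Big|\sum_KP_{K,y}\,e_\omega(K,S)\Big|\le\frac{|\Omega|}2\Big(\sqrt{QA^{-n}}+N^{-1/2}\Big)\le\frac{|\Omega|}{\sqrt N}.$$
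Passing from $(Y,S)$ to $(U,\hat b)$ cannot increase this distance. ∎

## B Proofs of Results in Section 5

Suppose that $\nabla l(\rho,c^+)\ne\nabla l(\rho,c^-)$ for two contexts $c^+$ and $c^-$. Let $\mu$ be a common Euclidean modulus of strong convexity of the costs, and define
$$y^\pm=\arg\min_{x\in\mathbb X}\ l(x,c^+)-\nabla l(\rho,c^\pm)^\top x .$$
Because $\rho$ is interior, $y^+=\rho\ne y^-$. Put $d=\|y^+-y^-\|_2$.

**Lemma B.1.** *There is a constant $\alpha\in(0,\frac14)$ with the following property. Suppose that a prefix of fixed length at most $2\alpha N$ determines a sign $\xi$. Suppose that it is followed by a window of $D\le\alpha N$ copies of $c^+$, and then by copies of $c^\xi$ until the end. Then every online policy satisfies*
$$\mathrm E[L(\pi)]-L^*\ge\frac{\mu d^2}{32}\sum_{t\in\mathrm{window}}\Pr\big(\|x_t-y^\xi\|_2\ge3d/8\big).$$

*Proof.* Compare $\pi$ with the online policy that follows it on the prefix and then completes the now-known sequence optimally. By strict convexity, this completion uses one decision $y$ throughout the window and one decision $z$ afterwards.

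For small $\alpha$, we have $z\le\rho/(1-3\alpha)<\bar x\mathbf 1$. The costs are strictly decreasing in every coordinate, so all budgets are exhausted. It follows that $z=\rho+O(\alpha)$, which is an interior point. The KKT multiplier of the budget is therefore $-\nabla l(z,c^\xi)$, and $y$ minimizes $l(x,c^+)-\nabla l(z,c^\xi)^\top x$ over $\mathbb X$. Thus $\|y-y^\xi\|_2=O(\alpha)$, which is at most $d/8$ for small $\alpha$.

By strong convexity, $\pi$ costs at least $\frac\mu2\sum_{t\in\mathrm{window}}\|x_t-y\|_2^2$ more than the completion. On the event in the statement, $\|x_t-y\|_2\ge d/4$. ∎

### B.1 Proof of Theorem 5.1

If all gradients at $\rho$ agree, the constant price $-\nabla l(\rho,c)$ gives $x_t=\rho$ at every step. By the KKT conditions, this is optimal even in hindsight. Assume now that the gradients do not all agree.

**Upper bound.** Let $R$ be a scale of $\mathbb X$. Put $q=\lceil\ln\Gamma\rceil$ and $D=\lceil2N\ln A/(M\ln\Gamma)\rceil$. For large $\Gamma$, the Lipschitz constant in Proposition 4.1 is at most $16RA^2q^{2MA}\sqrt\Gamma\le\Gamma$.

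Let $x^*_t$ be the decisions of an optimal online policy, extended by $\underline x\mathbf 1$ on histories of probability zero. If $D=1$, this policy is already a plan with delay $D$.

Otherwise $D\le4N\ln A/(M\ln\Gamma)$. Define $\sigma_t(c)=x^*_\tau$, where $\tau<t$ is the latest step with $\tau\equiv t\pmod D$ and $c_\tau=c$. If no such step exists, put $\sigma_t(c)=\underline x\mathbf 1$. This table is determined by $c_{1:t-D}$.

Within each class of steps that share a residue and a context, the plan makes the same decisions as the optimal policy, in shifted order, except that the last one is replaced by $\underline x\mathbf 1$. The plan is therefore feasible. It costs at most $MR^2$ more in each of the at most $AD$ classes. Proposition 4.1 now gives
$$G_N(\Gamma)\le\frac{4R^2A\ln A+4MR^4}{\ln\Gamma}.$$

**Lower bound.** Apply Proposition 4.2 with $\alpha$ from Lemma B.1, $\varepsilon=\frac12$, and $p$ uniform on $\{+,-\}$. Let the episode consist of a key, a seed, a window of $D$ copies of $c^+$, and then copies of $c^\xi$.

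Let $f\in\mathbb F_\Gamma$ have finite expected cost. In the window, $\hat x_t=\hat b_t-\hat b_{t+1}$ satisfies $\|\hat x_t-x_t\|_2\le d/8$ for large $\Gamma$. Every point is at distance at least $d/2$ from $y^+$ or from $y^-$. Therefore
$$\Pr\big(\|\hat x_t-y^\xi\|_2\ge d/2\big)\ge\frac12-\frac2{\sqrt N}\ge\frac14 .$$
By Lemma B.1, the excess cost is at least $\mu d^2D/128=\Omega(N/\ln\Gamma)$. ∎

### B.2 Proof of Corollary 5.2

Take $\alpha$ from Lemma B.1 and $n=\lfloor\alpha N\rfloor$. Draw a uniformly random function $F:\mathbb C^n\to\{+,-\}$. Given $F$, an episode consists of a uniform key $K$, a window of $n$ copies of $c^+$, and then copies of $c^{F(K)}$.

With probability at least $\frac12$, the test key is absent from the training set. In that case $F(K)$ is a fair sign, independent of the learner's decisions in the window. By Lemma B.1, the excess over $L^*$ is at least $\mu d^2n/128$ on average over $F$, and hence for some $F$. Choose $\Gamma_0$ so large that Theorem 5.1 gives $G_N(\Gamma_0)\le\mu d^2\alpha/512$ for all $N$. The claim follows with $\varepsilon_0=\mu d^2\alpha/512$. ∎

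## C Proof of Theorem 6.1

The cost is an average of $M$ identical single-resource costs, so we state the two lemmas for one resource. Write
$$\phi(r)=r-1-\ln r\ge0,\qquad\kappa=\bar c/\underline c,\qquad W_t=\mathrm E\Big[\sum_{i\ge t}c_i\ \Big|\ c_{1:t}\Big],\qquad u_t^*=\frac{c_t}{W_t}.$$
The first lemma is a standard calculation for logarithmic utility.

**Lemma C.1.** *A policy with finite expected cost that spends the fractions $u_t=x_t/b_t$ satisfies*
$$\mathrm E[L]-L^*=\sum_{t<N}\mathrm E\Big[c_t\,\phi\Big(\frac{u_t}{u_t^*}\Big)+(W_t-c_t)\,\phi\Big(\frac{1-u_t}{1-u_t^*}\Big)\Big]-\mathrm E[c_N\ln u_N]. \tag{6}$$

*Proof.* We have $\ln x_t=\ln N+\ln u_t+\sum_{i<t}\ln(1-u_i)$. Up to a constant independent of the policy,
$$\mathrm E[L]=-\sum_t\mathrm E[c_t\ln u_t]-\sum_{t<N}\mathrm E[(W_t-c_t)\ln(1-u_t)].$$
Subtracting the same expression for $u^*$ gives the right side of (6), because the linear parts of the two $\phi$ terms cancel. Every term is non-negative, so $u^*$ is optimal. ∎

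**Lemma C.2.** *Let $D\to\infty$ and $N/D\to\infty$. For every $\mathcal P$, there is a plan with delay $D$ and values in $[(D/N)^{4\kappa}/(2\kappa),\,N/D]$ whose expected cost is at most $L^*+(1+o(1))\,\bar c\gamma D\ln(N/D)$. The $o(1)$ term is uniform in $\mathcal P$.*

*Proof.* Put $T_t=N-t+1$, $w_t=W_t/T_t$ and $\hat w_t=\mathrm E[w_t\mid c_{1:t-D}]$. Both $w_t$ and $\hat w_t$ lie in $[\underline c,\bar c]$. On histories of probability zero, give them any values in this interval. With $H=\lceil4\kappa\rceil D$ and $\tau=N-H$, the plan is
$$x_t=\begin{cases}1,&t\le D,\\ c_t\,b_{t-D}/(T_t\hat w_t),&D<t\le\tau,\\ b_{\tau+1-D}/(2H),&t>\tau,\end{cases}$$
where $b_t$ is the plan's own remaining budget.

**Feasibility and range.** By simultaneous induction on $t$,
$$u_t\le\frac{2\kappa}{T_t}\quad(t\le\tau),\qquad\quad\frac{b_t}{b_{t-D}}\ge1-\frac{2\kappa D}{T_t}\ge\frac12\quad(D<t\le\tau+1). \tag{7}$$
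Indeed, $u_t=1/T_t$ for $t\le D$. The first bound at the previous $D$ steps gives the second at step $t$, which in turn gives the first at step $t$.

The last stage spends $b_{\tau+1-D}/2\le b_{\tau+1}$, so the plan is feasible. Using $1-v\ge e^{-2v}$ for $0\le v\le\frac12$, (7) gives $b_{\tau+1}\ge N(H/N)^{4\kappa}$. The stated range follows.

**Reduction to forecast errors.** After step $\tau$, switching to the fractions $u^*$ would lower the cost by at most $\bar cH\ln(2\kappa)$. This is because even the hindsight optimum allocates at most $\kappa b_{\tau+1}/H$ per step, while the plan allocates at least $b_{\tau+1}/(2H)$. Up to $O(D)$, we therefore need only the terms $t\le\tau$ of (6).

For these steps, both $u_t$ and $u_t^*$ are at most $2\kappa/T_t\le\frac12$. The second $\phi$ terms are thus $O(1/T_t)$, and they sum to $O(\ln(N/D))$. The first $\phi$ terms with $t\le D$ sum to $O(D)$.

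For $D<t\le\tau$, write $u_t/u_t^*=r_t(1+e_t)$, where $r_t=w_t/\hat w_t\in[1/\kappa,\kappa]$ and $e_t=b_{t-D}/b_t-1$. By (7), $0\le e_t\le4\kappa D/T_t$, so $\sum_te_t^2=O(D)$. We use
$$\phi(r(1+e))=\phi(r)+\phi(1+e)+(r-1)e,\qquad\phi(1+e)\le e^2/2,\qquad(r-1)^2\le2\kappa^2\phi(r).$$
With $\Phi=\sum_{D<t\le\tau}\mathrm E\,\phi(r_t)$, Cauchy–Schwarz gives
$$\mathrm E[L]-L^*\le\bar c\,\Phi+O\big(\sqrt{\Phi D}+D+\ln(N/D)\big). \tag{8}$$

**Bounding $\Phi$.** Let $s=t-D$ and $m_s=\frac1D\sum_{i=s}^{t-1}\mathrm E[c_i\mid c_{1:s}]\in[\underline c,\bar c]$. From $W_s=Dm_s+T_t\hat w_t$ we get
$$\hat w_t=w_s+\frac D{T_t}(w_s-m_s). \tag{9}$$
Let $\theta=4/(\sqrt{\bar c}+\sqrt{\underline c})^2$. For all $w>0$ and $m\in[\underline c,\bar c]$,
$$\frac mw+\theta(w-m)\ge2\sqrt{\theta m}-\theta m=1-(1-\sqrt{\theta m})^2\ge1-\gamma. \tag{10}$$
Combining (9) and (10),
$$\ln\frac{\hat w_t}{w_s}\le\frac D{T_t}\Big(1-\frac{m_s}{w_s}\Big)\le\frac{\gamma D}{T_t}+\theta(\hat w_t-w_s).$$
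Now $\mathrm E\,r_t=1$ and $\mathrm E\,\hat w_t=\mathrm E\,w_t$. With $\Psi(w)=\theta w-\ln w$, this yields
$$\mathrm E\,\phi(r_t)=\mathrm E\ln\frac{\hat w_t}{w_t}\le\frac{\gamma D}{T_t}+\mathrm E\,\Psi(w_t)-\mathrm E\,\Psi(w_{t-D}).$$
The function $\Psi$ is bounded on $[\underline c,\bar c]$, so the last two terms telescope to $O(D)$. Thus $\Phi\le\gamma D\ln(N/D)+O(D)$. Substituting into (8) proves the lemma. ∎

### C.1 Upper Bound

Fix $\varepsilon>0$ and take $D=\lceil(1+\varepsilon)N\ln A/(M\ln\Gamma)\rceil$. Then $D\to\infty$ and $N/D=\Theta(\ln\Gamma)$. Use the plan of Lemma C.2 for every resource. Its box has a scale $R=(\ln\Gamma)^{O(1)}$.

Apply Proposition 4.1 with $q=\lceil R^4\ln\Gamma\rceil$. The Lipschitz constant is at most $(\ln\Gamma)^{O(1)}\Gamma^{1/(1+\varepsilon)}\le\Gamma$, and the additional cost is $O(N/\ln\Gamma)$. Hence
$$G_N(\Gamma)\le(1+\varepsilon+o(1))\,\frac{\bar c\gamma\ln A}{M}\cdot\frac{\ln\ln\Gamma}{\ln\Gamma}.$$
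Let $\varepsilon\to0$.

### C.2 Lower Bound

Fix $\varepsilon\in(0,\frac12)$. Below, $o(1)$ refers to $\Gamma\to\infty$. It is uniform in $N\ge\ln^2\Gamma$, the model, the step and the resource.

**The distribution.** Let $\nu$ be the distribution on $\{\underline c,\bar c\}$ with $\nu(\underline c)=\sqrt{\bar c}/(\sqrt{\bar c}+\sqrt{\underline c})$. Its mean is $c_0=\sqrt{\underline c\,\bar c}$. Let $p$ give probability $1-\varepsilon$ to the symbol "keep" and probability $\varepsilon\nu(z)$ to each $z\in\{\underline c,\bar c\}$. Take $n,k,D,F$ from Proposition 4.2 with $\alpha=1-\varepsilon$. Put
$$J=\Big\lfloor\frac{(1-\varepsilon)\ln\ln\Gamma}{|\ln(1-\varepsilon)|}\Big\rfloor,\qquad N_j=\lfloor(N-n)(1-\varepsilon)^{j-1}\rfloor .$$
Then
$$N_{J+1}=\Omega\big(N(\ln\Gamma)^{\varepsilon-1}\big),\qquad J(k+D)=o(N_{J+1}). \tag{11}$$

The episode begins with a uniform key $K$ and continues with $J$ phases. Phase $j$ starts when $N_j$ steps remain, and phase $J$ lasts until the end. Phase $j$ consists of a fresh uniform seed $S_j$, a window of $D$ copies of $\bar c$, and then copies of a weight $z_j$. We set $z_0=\underline c$. If $F(K,S_j)$ is "keep", then $z_j=z_{j-1}$. Otherwise $z_j=F(K,S_j)$.

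**The forecasts.** Condition on any history that ends in window $j$. By Proposition 4.2(i), the later weights $z_{j+1},\dots,z_J$ are within $O(J/N)$ in total variation of the Markov chain that resamples from $\nu$ with probability $\varepsilon$. For that chain, $\mathrm E[z_{j+i}\mid z_j]=c_0+(1-\varepsilon)^i(z_j-c_0)$.

From now on let $\sqrt J\le j\le J-\sqrt J$, and let $t$ lie in window $j$. Using (11),
$$\frac{W_t}{N_j}=\sum_{i\ge0}\varepsilon(1-\varepsilon)^i\big(c_0+(1-\varepsilon)^i(z_j-c_0)\big)+o(1)=V(z_j)+o(1), \tag{12}$$
where $V(z)=c_0+(z-c_0)/(2-\varepsilon)$. The same comparison with the chain shows that the law of $z_{j-1}$ is within $o(1)$ of $\nu$.

**The model's fractions.** Equal allocation shows that $L^*\le0$. We may therefore assume $\mathrm E[L(h_f)]\le N$, since otherwise the excess is already larger than $N$. From $-\ln x=\phi(x)+1-x$ and the budget constraint, we obtain $\mathrm E\sum_{i,m}\phi(x_{i,m})=O(N)$.

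Fix a resource and drop its index. If $b_t<1/\Gamma$, then at least $N_{J+1}$ later steps have $\phi(x_i)\ge\ln\Gamma-1$. By (11) and Markov's inequality, this event has probability $o(1)$.

Apply Proposition 4.2(ii) to window $j$ with $U=z_{j-1}$, and let $\hat u_t=1-\hat b_{t+1}/\hat b_t\in(0,1)$. When $b_t\ge1/\Gamma$,
$$|u_t-\hat u_t|\le\frac{|b_{t+1}-\hat b_{t+1}|+|b_t-\hat b_t|}{b_t}\le\frac2{N^2}. \tag{13}$$

**The cost of one step.** For a random variable $Z$ with values in $[\underline c,\bar c]$, differentiation in $a$ gives
$$\min_{a>0}\mathrm E\,\phi(aZ)=\ln\mathrm EZ-\mathrm E\ln Z\le\ln\kappa. \tag{14}$$
Let $p_{\min}=\min_\omega p(\omega)$ and $\tilde\phi=\min\{\phi,\ (\ln\kappa)/p_{\min}\}$. If each value of $Z$ has probability at least $p_{\min}$, then $\mathrm E\,\tilde\phi(aZ)$ is still at least the minimum in (14). Indeed, whenever the truncation is active, this expectation is at least $\ln\kappa$.

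The map $(a,v)\mapsto\tilde\phi(av)$ is bounded and uniformly continuous on $(0,\infty)\times[\underline c/2,2\bar c]$. Put $\hat a=N_j\hat u_t/\bar c$. Since $c_t=\bar c$, (12) and (13) give
$$\mathrm E\,\phi(u_t/u_t^*)\ge\mathrm E\,\tilde\phi\big(\hat aV(z_j)\big)-o(1).$$

By Proposition 4.2(ii), at a further cost of $o(1)$ we may replace $F(K,S_j)$ by a draw from $p$ that is independent of $(z_{j-1},\hat a)$. Then $\mathrm E[V(z_j)\mid z_{j-1},\hat a]=(1-\varepsilon)V(z_{j-1})+\varepsilon c_0$. Apply the truncated form of (14) conditionally on $(z_{j-1},\hat a)$. Since $\nu$ is stationary for the chain,
$$\mathrm E\,\phi(u_t/u_t^*)\ge\Delta_\varepsilon-o(1),\qquad\Delta_\varepsilon=\mathrm E_{z\sim\nu}\ln\Big(1-\varepsilon+\frac{\varepsilon c_0}{V(z)}\Big).$$

**Summation.** All terms of (6) are non-negative. Keep only the first $\phi$ terms at the $(1-o(1))JD$ window steps considered above, and average over the resources. This gives
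$$G_N(\Gamma)\ge\frac{\bar c\,JD}{N}\big(\Delta_\varepsilon-o(1)\big)=\Big(\frac{(1-\varepsilon)^3\Delta_\varepsilon}{|\ln(1-\varepsilon)|}-o(1)\Big)\frac{\bar c\ln A}{M}\cdot\frac{\ln\ln\Gamma}{\ln\Gamma}.$$
Finally, as $\varepsilon\to0$,
$$\frac{\Delta_\varepsilon}{\varepsilon}\longrightarrow\mathrm E_{z\sim\nu}\Big[\frac{2c_0}{z+c_0}\Big]-1=\frac{2(\bar c+\underline c)}{(\sqrt{\bar c}+\sqrt{\underline c})^2}-1=\gamma .$$
This matches the upper bound and proves Theorem 6.1. ∎
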